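\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Exact Convergence Conditions for Gradient Play\\
in $n$-Cluster Games with Zero-Order Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

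\begin{abstract}
We consider the distributed gradient play of Tatarenko, Zimmermann, and Adamy for $n$-cluster games with a zero-order oracle. Its convergence is known for strictly monotone games with Lipschitz gradients, fixed undirected graphs, and summable estimation errors. We keep the iteration, remove the Lipschitz assumption, and replace each of the other three hypotheses by a condition that we prove to be both sufficient and necessary. The result holds along every sample path and covers arbitrary time-varying row-stochastic mixing matrices. For one-point gradient estimations, we then determine exactly which diminishing step sizes and query radii give almost sure convergence. For example, take the step size $t^{-a}$ with $0<a\le1$, the query radius $t^{-b}$, and pauses of order $t^c$ between communication rounds. The procedure converges in every strictly monotone game if and only if $0<2b<a$ and $c<a$. In that case it tolerates i.i.d.\ noise in the cost values if and only if the noise has a finite moment of order $1/(a-b)$.
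\end{abstract}

\section{Introduction}

Decision problems on networks are usually modeled in one of two ways. In distributed optimization, the agents share an objective of which each sees only a part. In a non-cooperative game, every agent has its own objective, which depends on what the others do.

An \emph{$n$-cluster game} \cite{Ye} contains both models. The agents of one cluster cooperate to minimize the average of their local costs, while the clusters compete. Firms that own several plants and sell on one market are a typical example. In such applications competitors exchange no messages, the links inside a cluster may be unreliable, and an agent may observe nothing but values of its cost.

With gradient information, linear convergence is known for strongly monotone cluster games \cite{Meng}. Time-varying directed graphs are treated in \cite{Zhu} for aggregative games with communication between the clusters. The papers \cite{Pang1,Pang2} develop gradient-free methods under strong monotonicity. The closest work to ours is that of Tatarenko, Zimmermann, and Adamy \cite{TZA}, whose procedure uses one query per agent and round and no communication between the clusters. Their main theorem gives almost sure convergence for strictly monotone games with Lipschitz gradients, fixed undirected graphs, and summable errors. Their conditions on the step size $\alpha_t$ and the query radius $\sigma_t$ include
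\begin{equation}\label{eq:old}
\sum_t\alpha_t\sigma_t<\infty,\qquad \sum_t\alpha_t^2/\sigma_t^2<\infty,
\end{equation}
which go back to \cite{Bravo}. For games without clusters, other work provides rates under strong monotonicity \cite{Ba}, modified procedures for games that are not strictly monotone \cite{TK,Huang,Dong}, a general stochastic approximation framework \cite{MHC}, and robust estimators for heavy-tailed noise \cite{Sun}. The conditions in these convergence theorems are sufficient ones.

Sharp conditions are known for simpler recursions. The ODE method \cite{KC,Benaim} needs no square summability, and its noise condition is necessary for a single unconstrained recursion \cite{WCK}. A pathwise condition of this kind is used in \cite{Lei} for unconstrained distributed root finding with doubly stochastic matrices. The papers \cite{BJ,AT} allow random row-stochastic matrices that are doubly stochastic in expectation. For averaging without gradient steps, consensus is characterized through infinite flow in \cite{TN}.

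In this paper we find the exact range of validity of the theorem of \cite{TZA}.
\begin{itemize}
\item Theorem~\ref{th:main} proves convergence under three conditions: one on the game, one on the mixing matrices, and one on the errors. The gradients need only be continuous. There is no requirement of monotonicity, double stochasticity, a lower bound on the weights, or a bound on the pauses between messages.
\item Theorem~\ref{th:nec} shows that each of the three conditions is necessary. We are not aware of an earlier characterization, among all sequences of stochastic matrices, of the networks on which a consensus-based gradient method converges.
\item Theorem~\ref{th:zo} replaces \eqref{eq:old} by a necessary and sufficient condition, with no regularity imposed on $\alpha_t$ or $\sigma_t$.
\end{itemize}
The passage to continuous time follows \cite{KC,Benaim}. The main new step is a comparison of every agent with an interior point shifted by that agent's accumulated error. It separates the errors from the projections before consensus is known. The use of an interior ball to bound projection terms is borrowed from the theory of reflected diffusions \cite{Tanaka}. The condition in Theorem~\ref{th:zo} is modeled on Prokhorov's strong law \cite{Prokhorov} and on the tail estimates of \cite{MS}.

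Section~\ref{sec:problem} describes the game. Section~\ref{sec:main} contains the convergence theorem and its converse. Section~\ref{sec:est} treats the one-point estimations, and Section~\ref{sec:ex} evaluates the conditions for concrete networks and parameters. Section~\ref{sec:concl} concludes.

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$. The Euclidean inner product and norm are $(u,v)$ and $\|u\|$. The closed ball with center $p$ and radius $r$ is $\B_r(p)$, and $\mathcal P_\Om$ is the projection onto $\Om$. The unit coordinate vectors are $\mathbf e_l$, and $\one$ is the vector of ones. A matrix is \emph{stochastic} if it is non-negative and its rows sum to one. When a cluster is fixed, we often omit its index.

\section{Nash Equilibrium Seeking}\label{sec:problem}

\subsection{Problem Formulation}

Cluster $i\in[n]$ has $n_i$ agents and the joint action $x_i=(x_i^1,\dots,x_i^{n_i})\in\Om_i\subset\R^{n_i}$.\footnote{The convergence proofs work for action sets of any dimension. In the explicit counterexamples the sets are cubes, so that every agent controls one interval, as in \cite{TZA}.} Let $\Om=\Om_1\times\dots\times\Om_n$. Agent $j$ of cluster $i$ has the local cost $J_i^j:\Om\to\R$. The cluster costs and the game mapping are
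\[
J_i=\frac1{n_i}\sum_{j=1}^{n_i}J_i^j,\qquad \bF=(\nabla_1J_1,\dots,\nabla_nJ_n),
\]
where $\nabla_i$ is the gradient in $x_i$. The next assumption is in force throughout.

\begin{assumption}\label{as:basic}
Each $\Om_i$ is compact and convex and contains a ball $\B_{r_i}(p_i)$ with $r_i>0$. Each gradient $\nabla_iJ_i^j$ exists and is continuous on $\Om$.
\end{assumption}

We fix a bound $R$ on the diameters of the sets $\Om_i$ and a bound $M$ on the norms $\|\nabla_iJ_i^j\|$. At time $t=1,2,\dots$ the agents of cluster $i$ communicate through a stochastic matrix $W_i(t)=[w^i_{jl}(t)]$. Different clusters do not communicate.

\begin{definition}
A point $x^*\in\Om$ is a \emph{Nash equilibrium} if $x_i^*$ minimizes $J_i(\cdot,x_{-i}^*)$ over $\Om_i$ for every $i$.
\end{definition}

\subsection{Stability of the Nash Equilibrium}

\begin{definition}
A \emph{complete trajectory} is a Lipschitz function $\xi:\R\to\Om$ such that, for almost all $\theta$,
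\begin{equation}\label{eq:traj}
\big(\dot\xi(\theta)+\bF(\xi(\theta)),\,u-\xi(\theta)\big)\ge0\quad\text{for all }u\in\Om.
\end{equation}
\end{definition}

This is projected gradient play in continuous time. A Nash equilibrium satisfies $(\bF(x^*),u-x^*)\ge0$ on $\Om$ and is therefore a constant complete trajectory. Our condition on the game is a form of global asymptotic stability.

\begin{assumption}\label{as:game}
The game has a Nash equilibrium $x^*$, and the constant $x^*$ is the only complete trajectory.
\end{assumption}

\begin{proposition}\label{pr:mon}
Assumption~\ref{as:game} holds if some Nash equilibrium satisfies $(\bF(x),x-x^*)>0$ for all $x\in\Om\setminus\{x^*\}$. In particular, it holds if $\bF$ is strictly monotone.
\end{proposition}

\begin{proof}
By \eqref{eq:traj}, $\frac{d}{d\theta}\|\xi-x^*\|^2\le-2(\bF(\xi),\xi-x^*)\le 0$. Suppose $\xi(\theta_0)\ne x^*$. Then $\xi$ stays away from $x^*$ on $(-\infty,\theta_0]$. By compactness the derivative is bounded there by a negative constant, which is impossible in a bounded set. A strictly monotone game has a Nash equilibrium \cite{FP}, and $(\bF(x),x-x^*)>(\bF(x^*),x-x^*)\ge0$ for $x\ne x^*$.
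\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Gradient play over arbitrary networks}

Agent $j$ of cluster $i$ keeps a \emph{local variable} $x_i^{(j)}(t)\in\Om_i$, whose $j$th coordinate is its action. The procedure of \cite{TZA}, with the matrices allowed to vary, is
\begin{align}
x_i^{(j)}(t+1)&=\mathcal P_{\Om_i}\Big\{\sum_{l}w^i_{jl}(t)\,x_i^{(l)}(t)-\alpha_td_i^j(t)\Big\},\label{eq:alg}\\
d_i^j(t)&=g_i^j(t)+e_i^j(t),\qquad g_i^j(t)=\nabla_iJ_i^j\big(x_i^{(j)}(t),\tilde x_{-i}(t)\big).\notag
\end{align}
Here $e_i^j(t)$ is the estimation error. The vector $\tilde x_{-i}(t)$ consists of the local variables of one \emph{representative} from each other cluster. The oracle may select the representatives anew for every $i$, $j$, and $t$. We say that the procedure \emph{converges} if $x_i^{(j)}(t)\to x_i^*$ for all $i$ and $j$. We always assume
\[
\alpha_t>0,\qquad\alpha_t\to0,\qquad\tau_t:=\sum_{k<t}\alpha_k\to\infty.
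\]
This section is deterministic. If the errors, matrices, or representatives are random, its results apply to each sample path.

A \emph{window} is a pair $s\le t$ with $\tau_t-\tau_s\le1$. A quantity $f(t,s)$ \emph{vanishes on windows} if the maximum of $\|f(t,s)\|$ over all windows starting at $s$ tends to zero as $s\to\infty$.

For a fixed cluster, let $\Phi(t,s)=W(t-1)\cdots W(s)$ and $\Phi(s,s)=I$. Given scalars or vectors $\mu^l(k)$, indexed by agents and times, define the \emph{response} of the network by
\[
\Rs^j[\mu](t,s)=\sum_{k=s}^{t-1}\sum_l\Phi_{jl}(t,k+1)\,\mu^l(k).
\]
Thus $\Rs[\mu](\cdot,s)$ solves $\zeta(k+1)=W(k)\zeta(k)+\mu(k)$ with $\zeta(s)=0$, and
\begin{equation}\label{eq:cocycle}
\Rs[\mu](t,s)=\Phi(t,k)\,\Rs[\mu](k,s)+\Rs[\mu](t,k),\qquad s\le k\le t.
\end{equation}
Products inside the brackets are taken term by term. For instance, $\alpha e$ stands for $\alpha_ke^l(k)$.

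\begin{assumption}\label{as:net}
The matrices of every cluster have the following properties.
\begin{itemize}
\item[(a)] \emph{Mixing.} For each $h>0$, the largest $\ell_1$-distance between two rows of $\Phi(t,s)$ tends to zero as $s\to\infty$, uniformly over $t$ with $\tau_t-\tau_s\ge h$.
\item[(b)] \emph{Fairness.} The matrix $\sum_{k=s}^{t-1}\alpha_k\big(\Phi(t,k+1)-\frac1{n_i}\one\one^T\big)$ vanishes on windows.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:err}
In every cluster, $\Rs[\alpha e]$ vanishes on windows.
\end{assumption}

Fairness says that the gradient steps of all agents receive the same weight on average. The single matrices may be far from doubly stochastic. For example, if $\alpha_t$ is non-increasing, Assumption~\ref{as:net} holds when the agents broadcast in cyclic order and everybody copies the broadcast vector.

We begin with the comparison lemma. Fix a cluster and times $s\le t$. Let $q^j(k)$ be the argument of the projection in \eqref{eq:alg} minus $x^{(j)}(k+1)$. Put
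\[
\zeta^j(k)=\Rs^j[\alpha e](k,s),\quad y^j(k)=x^{(j)}(k)+\zeta^j(k),\quad v^j(k)=\sum_lw_{jl}(k)y^l(k),\quad Q^j=\Rs^j\big[\|q\|\big](t,s).
\]

\begin{lemma}\label{le:comp}
Let $\B_{2\eta}(u)\subseteq\Om_i$, and let $\|\zeta^l(k)\|\le\eta$ for all $l$ and all $s\le k\le t$. Then, for every $j$,
\begin{align}
\Big\|y^j(t)-\sum_l\Phi_{jl}(t,s)x^{(l)}(s)\Big\|&\le M(\tau_t-\tau_s)+Q^j,\label{eq:a}\\
\|y^j(t)-u\|&\le\max_l\|x^{(l)}(s)-u\|+M(\tau_t-\tau_s),\label{eq:b}\\
\|y^j(t)-u\|^2+2\eta Q^j&\le\sum_l\Phi_{jl}(t,s)\|x^{(l)}(s)-u\|^2\notag\\
&\qquad-2\Rs^j\big[\alpha\,(g,v-u)\big](t,s)+M^2\sum_{k=s}^{t-1}\alpha_k^2.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
When the recursions for $x$ and $\zeta$ are added, the errors cancel:
\[
y^j(k+1)=v^j(k)-\alpha_kg^j(k)-q^j(k),\qquad y^j(s)=x^{(j)}(s).
\]
Iterating this identity gives \eqref{eq:a}.

The projection satisfies $(q^j(k),x^{(j)}(k+1)-u')\ge0$ for all $u'\in\Om_i$. Letting $u'$ range over $\B_{2\eta}(u)$, we get $(q^j(k),x^{(j)}(k+1)-u)\ge2\eta\|q^j(k)\|$. Hence $(q^j(k),y^j(k+1)-u)\ge\eta\|q^j(k)\|$, and
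\[
\|y^j(k+1)-u\|^2+2\eta\|q^j(k)\|\le\|y^j(k+1)+q^j(k)-u\|^2=\|v^j(k)-\alpha_kg^j(k)-u\|^2.
\]
In particular, $\max_j\|y^j(k)-u\|$ grows by at most $\alpha_kM$ in step $k$, which proves \eqref{eq:b}. By convexity, the right-hand side is also at most
\[
\sum_lw_{jl}(k)\|y^l(k)-u\|^2-2\alpha_k\big(g^j(k),v^j(k)-u\big)+\alpha_k^2M^2.
\]
The matrices are non-negative, so this bound can be iterated. This gives \eqref{eq:c}.
\end{proof}

\begin{proposition}\label{pr:cons}
Under Assumptions~\ref{as:net}(a) and~\ref{as:err}, $\|x_i^{(j)}(t)-x_i^{(l)}(t)\|\to0$ for all $i$, $j$, and $l$.
\end{proposition}

\begin{proof}
Fix a cluster. Let $D(t)$ be the radius of the smallest ball containing its local variables, and let $\bar D=\limsup_tD(t)$. Fix $h,\eps\in(0,1)$. For large $t$, let $s$ be the last time with $\tau_t-\tau_s\ge h$. Then $s\to\infty$ and $\tau_t-\tau_s\to h$ as $t\to\infty$. Set
\[
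c=\sum_l\Phi_{1l}(t,s)x^{(l)}(s),\qquad u=(1-\eps)c+\eps p,\qquad2\eta=\eps r.
\]
We have $\B_{2\eta}(u)\subseteq\Om_i$ and $\|u-c\|\le\eps R$. By Assumption~\ref{as:err}, all $\zeta^l(k)$ are $o(1)$, so Lemma~\ref{le:comp} applies for large $t$.

All rows of $\Phi(t,s)$ agree up to $o(1)$, and a mean minimizes the mean squared distance. Therefore, for every $j$,
\[
\sum_l\Phi_{jl}(t,s)\|x^{(l)}(s)-u\|^2=\sum_l\Phi_{1l}(t,s)\|x^{(l)}(s)-c\|^2+\|c-u\|^2+o(1)\le D(s)^2+\eps^2R^2+o(1).
\]
Choose $j$ with $\|x^{(j)}(t)-u\|\ge D(t)$. Then \eqref{eq:a} gives $Q^j\ge D(t)-\eps R-hM-o(1)$. Since $\|v^l(k)-u\|\le R+o(1)$, inequality \eqref{eq:c} yields
\[
D(t)^2+\eps r\big(D(t)-\eps R-hM\big)\le D(s)^2+\eps^2R^2+2hMR+o(1).
\]
Along times with $D(t)\to\bar D$ we obtain $\eps r(\bar D-\eps R-hM)\le\eps^2R^2+2hMR$. Let $h\to0$, divide by $\eps$, and let $\eps\to0$. It follows that $\bar D=0$.
\end{proof}

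\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:basic}--\ref{as:err} hold. Then, for all initial points and all choices of the representatives, the procedure \eqref{eq:alg} converges to the Nash equilibrium $x^*$.
\end{theorem}

\begin{proof}
Define $X(\tau)=(x_1^{(1)}(t),\dots,x_n^{(1)}(t))$ for $\tau_t\le\tau<\tau_{t+1}$. Apply \eqref{eq:b} with $u=(1-\eps)x_i^{(1)}(s)+\eps p_i$ and use Proposition~\ref{pr:cons}. As $\eps>0$ is arbitrary,
\begin{equation}\label{eq:equi}
\|x_i^{(1)}(t)-x_i^{(1)}(s)\|\le M(\tau_t-\tau_s)+o(1)
\end{equation}
uniformly over windows as $s\to\infty$. Take any times $t_m\to\infty$. By \eqref{eq:equi} and the Arzel\`a--Ascoli diagonal argument, a subsequence of the functions $X(\tau_{t_m}+\cdot)$ converges locally uniformly to a Lipschitz function $\xi:\R\to\Om$. We show that $\xi$ is a complete trajectory.

Fix $\theta\in\R$, $h\in(0,1)$, a cluster $i$, and an interior point $u$ of $\Om_i$. Let $s$ and $t$ be the last times with $\tau_s\le\tau_{t_m}+\theta$ and $\tau_t\le\tau_{t_m}+\theta+h$. For large $m$ they form a window to which Lemma~\ref{le:comp} applies.

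On this window, all local variables of all clusters lie within $Mh+o(1)$ of the corresponding blocks of $\xi(\theta)$. The same holds for the vectors $v^l(k)$. Hence, whichever representatives are selected,
\[
\big|\big(g^l(k),v^l(k)-u\big)-\big(\nabla_iJ_i^l(\xi(\theta)),\xi_i(\theta)-u\big)\big|\le\eps(h)+o(1),
\]
where $\eps(h)\to0$ as $h\to0$ by continuity of the gradients. By fairness, $\sum_{k=s}^{t-1}\alpha_k\Phi_{jl}(t,k+1)\to h/n_i$ for each $l$. Letting $m\to\infty$ in \eqref{eq:c}, we thus obtain
\[
\|\xi_i(\theta+h)-u\|^2\le\|\xi_i(\theta)-u\|^2-2h\big(\nabla_iJ_i(\xi(\theta)),\xi_i(\theta)-u\big)+2h\eps(h).
\]
If $\xi$ is differentiable at $\theta$, we divide by $h$ and let $h\to0$. This gives $(\dot\xi_i+\nabla_iJ_i(\xi),u-\xi_i)\ge0$ at $\theta$. The inequality extends to all $u\in\Om_i$ by density, and summation over $i$ gives \eqref{eq:traj}.

By Assumption~\ref{as:game}, $\xi(0)=x^*$. So every sequence of times has a subsequence along which $X(\tau_{t_m})\to x^*$. Together with Proposition~\ref{pr:cons}, this proves the theorem.
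\end{proof}

\begin{remark}
Theorem~\ref{th:main} contains the main theorem of \cite{TZA}. Strict monotonicity gives Assumption~\ref{as:game}. The consensus argument used there, taken from \cite{NOP}, rests on the geometric convergence of $W_i^k$ to $\frac1{n_i}\one\one^T$, which gives Assumption~\ref{as:net}. Finally, the hypothesis $\sum_t\alpha_t\E\{\|e_i^j(t)\|\mid\F_t\}<\infty$ implies $\sum_t\alpha_t\|e_i^j(t)\|<\infty$ almost surely (see the Appendix), which gives Assumption~\ref{as:err}.
\end{remark}

\subsection{Necessity of the conditions}

\begin{theorem}\label{th:nec}
The following statements hold for any given step sizes.
\begin{enumerate}
\item \emph{Errors.} Let Assumption~\ref{as:net}(b) hold. If the procedure converges to a Nash equilibrium in the interior of $\Om$, then Assumption~\ref{as:err} holds.
\item \emph{Networks.} Let a sequence $W(t)$ of stochastic $N\times N$ matrices violate Assumption~\ref{as:net}. Then there are a game of three clusters with $\Om_i=[-1,1]^N$ and $\bF(x)=x$, and a run with $W_i(t)=W(t)$ and $\sum_t\alpha_t\|e_i^j(t)\|<\infty$, that does not converge.
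\item \emph{Games.} Let $x^*$ be a Nash equilibrium for which Assumption~\ref{as:game} fails. Then some run satisfying Assumptions~\ref{as:net} and~\ref{as:err} does not converge to $x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Suppose that a run, with arbitrary stochastic matrices, converges to an interior point $x^*$. From some time on no projection is active, so
\[
x^{(j)}(t)-\sum_l\Phi_{jl}(t,s)x^{(l)}(s)=-\Rs^j[\alpha g](t,s)-\Rs^j[\alpha e](t,s).
\]
The left-hand side tends to zero, and $g^l(k)\to g_*^l:=\nabla_iJ_i^l(x^*)$. Hence
\begin{equation}\label{eq:star}
\Rs[\alpha e]+\Rs[\alpha g_*]\quad\text{vanishes on windows.}
\end{equation}
At an interior equilibrium $\sum_lg_*^l=0$. Fairness then shows that $\Rs[\alpha g_*]$ vanishes on windows, and the claim follows.

2) Suppose first that fairness fails. Take zero errors and
\begin{equation}\label{eq:het}
J_i^l(x)=\tfrac12\|x_i\|^2+\big(\mathbf e_l-\tfrac1{n_i}\one,\,x_i\big).
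\end{equation}
Then $\bF(x)=x$ and $x^*=0$, and $\Rs^j[\alpha g_*]$ is the $j$th row of the matrix in Assumption~\ref{as:net}(b). By \eqref{eq:star}, the run does not converge.

Now suppose that mixing fails. Then $N\ge2$, and there are $h>0$, $c\in(0,1]$, and times $s_m<t_m$ with $s_m\to\infty$ and $\tau_{t_m}-\tau_{s_m}\ge h$, such that two rows $j,j'$ of $\Phi(t_m,s_m)$ are at $\ell_1$-distance at least $2c$. Passing to a subsequence, we assume $s_1\ge2$, $t_m<s_{m+1}$, and $\alpha_k\le2^{-m}$ for $k\ge s_m$. For $s_m\le k\le t_m$, let $\nu(k)$ be row $j$ minus row $j'$ of $\Phi(t_m,k)$. Multiplication of a row vector by a stochastic matrix does not increase its $\ell_1$-norm, so
\[
\nu(k)=\nu(k+1)W(k),\qquad\nu(k)\one=0,\qquad2c\le\|\nu(k)\|_1\le2.
\]
Let $\psi(a)=\sgn(a)\sqrt{|a|}$ and $\chi=(1,\dots,1,1-N)$. With cluster indices taken modulo $3$, put
\[
J_i^l(x)=\tfrac12\|x_i\|^2+\chi_l\,x_i^1\,\psi(x_{i+1}^1-x_{i+2}^1).
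\]
The local gradients are continuous. Since $\sum_l\chi_l=0$, we again have $\bF(x)=x$.

We start at zero and treat the three clusters alike, so that they always have the same local variables. Let $a(k)\in\R^N$ list the first coordinates of these variables, and let $\Delta(k)=\max_la_l(k)-\min_la_l(k)$. The run is defined as follows.
\begin{itemize}
\item For $s_m\le k<t_m$, the representatives for agent $l$ are selected so that the argument of $\psi$ is $\pm\Delta(k)$, with the sign that makes $\nu_l(k+1)\chi_l\psi\le0$. At all other times, agent $1$ represents each cluster.
\item The errors are zero except at $k=s_m-1$, where $\alpha_ke^l(k)=-4^{-m}\sgn(\nu_l(s_m))\,\mathbf e_1$. Before this step we order $j$ and $j'$ so that $\nu(s_m)\big(W(k)a(k)-\alpha_ka(k)\big)\ge0$.
\end{itemize}
Suppose that this run converges. For large $m$, no projection is active from time $s_m-1$ on, and $\Delta(k)\le c^2$. Put $Z(k)=\nu(k)a(k)$, so that $Z(s_m)\ge2c\,4^{-m}$. Both $|\nu(k)a(k)|$ and $|\nu(k+1)a(k)|$ are at most $\Delta(k)$. By induction over $s_m\le k<t_m$, $Z$ stays positive and
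\[
Z(k+1)\ge Z(k)+\alpha_k\big(2c\sqrt{\Delta(k)}-\Delta(k)\big)\ge Z(k)+c\alpha_k\sqrt{Z(k)}.
\]
Since $c\alpha_k\le c2^{-m}\le\sqrt{Z(k)}$, this implies $\sqrt{Z(k+1)}\ge\sqrt{Z(k)}+c\alpha_k/3$. Hence $\Delta(t_m)\ge Z(t_m)\ge(ch/3)^2$ for all large $m$, a contradiction.

3) Let $\xi$ be a complete trajectory with $\xi(0)\ne x^*$. We choose a sequence of its arcs.
\begin{itemize}
\item If $\xi(\theta)\not\to x^*$ as $\theta\to+\infty$, take the arcs over $[m,m+1]$.
\item Otherwise, if $\xi(\theta)\not\to x^*$ as $\theta\to-\infty$, pick $b_{m+1}\le b_m-1$ such that $\xi(b_m)$ converges to a point other than $x^*$. Take the arcs over $[b_{m+1},b_m]$.
\item In the remaining case, take the arcs over $[-m,m]$.
\end{itemize}
The arcs do not shrink to $x^*$, and the distance from the end of one arc to the start of the next tends to zero. After subdivision, all arcs have durations in $[1,2]$.

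Take $W_i(t)=\frac1{n_i}\one\one^T$. We choose the errors so that all agents of a cluster make the same step, and write $x(k)$ for the common joint variable. Suppose that at time $s$ it equals the starting point $\xi(\theta_s)$ of an arc, and let $\theta_k=\theta_s+\tau_k-\tau_s$. While $\theta_{k+1}$ belongs to the arc, we let
\[
x(k+1)=\mathcal P_\Om\{x(k)-f_k\},\qquad f_k=\int_{\theta_k}^{\theta_{k+1}}\bF(\xi(\theta))\,d\theta.
\]
The following step is a jump to the start of the next arc.

Put $\delta_k=x(k)-\xi(\theta_k)$. The projection inequality, and \eqref{eq:traj} integrated with $u=x(k+1)$, give
\[
\big(x(k+1)-x(k)+f_k,\delta_{k+1}\big)\le0,\qquad\big(\xi(\theta_{k+1})-\xi(\theta_k)+f_k,\delta_{k+1}\big)\ge-O(\alpha_k^2).
\]
Subtracting, we get $(\delta_{k+1}-\delta_k,\delta_{k+1})\le O(\alpha_k^2)$ and so $\|\delta_{k+1}\|^2\le\|\delta_k\|^2+O(\alpha_k^2)$. The sum of $\alpha_k^2$ over an arc tends to zero. Hence $\delta_k\to0$, the jumps tend to zero, and $x(k)\not\to x^*$.

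It remains to check Assumption~\ref{as:err}. With $\bar e$ denoting the mean error in a cluster,
\[
\Rs^j[\alpha e](t,s)=\sum_{k=s}^{t-2}\alpha_k\bar e(k)+\alpha_{t-1}e^j(t-1)\qquad(t>s).
\]
We have $\alpha_ke^j(k)\to0$. Outside the jumps, $\bar e(k)$ is a block of $f_k/\alpha_k-\bF(x(k))$, which tends to zero. A late window contains at most three jumps, so the response vanishes on windows.
\end{proof}

\section{Gradient Estimations}\label{sec:est}

We now turn to the one-point estimations of \cite{TZA}, which originate in \cite{Flaxman,Bravo}. The agents draw independent directions $z_i^j(t)$, uniform on the unit sphere of $\R^{n_i}$. Given $0<\sigma_t\le\min_ir_i$, they use
\begin{equation}\label{eq:est}
\hat x_i^{(j)}(t)=\Big(1-\frac{\sigma_t}{r_i}\Big)x_i^{(j)}(t)+\frac{\sigma_t}{r_i}p_i+\sigma_tz_i^j(t),\qquad
d_i^j(t)=\frac{n_i}{\sigma_t}J_i^j\big(\hat x_i^{(j)}(t),\hat{\tilde x}_{-i}(t)\big)\,z_i^j(t),
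\end{equation}
where $\hat{\tilde x}_{-i}(t)$ consists of the queries of the representatives.

From here on, the local costs are bounded and Borel measurable, and $\alpha_t$, $\sigma_t$, and $W_i(t)$ are deterministic. The representatives at time $t$ may depend on the past, but are selected before the directions of time $t$ are drawn. Let $\F_t$ describe everything that precedes this draw, and let $\E_t=\E\{\cdot\mid\F_t\}$. Define
\[
\beta_t=\frac{\alpha_t}{\sigma_t},\qquad I_m=\{t:m\le\tau_t<m+1\},\qquad V_m=\sum_{t\in I_m}\beta_t^2,\qquad\phi_m(\lambda)=\sum_{t\in I_m}\min\{\beta_t,\lambda\beta_t^2\}.
\]

\begin{assumption}\label{as:par}
The step sizes and query radii have the following properties.
\begin{itemize}
\item[(a)] $\sum_{t\in I_m}\alpha_t\sigma_t\to0$ as $m\to\infty$.
\item[(b)] There are $\lambda_m>0$ with $\sum_me^{-\lambda_m}<\infty$ and $\phi_m(\lambda_m)\to0$.
\end{itemize}
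\end{assumption}

Conditions \eqref{eq:old} imply Assumption~\ref{as:par}: take $\lambda_m=V_m^{-1/2}$ for large $m$. The choice $\lambda_m=2\log m$ shows that it also follows from
\begin{equation}\label{eq:simple}
\sigma_t\to0,\qquad\frac{\alpha_t}{\sigma_t^2}\log\tau_t\to0.
\end{equation}
In the other direction, part (b) implies $\phi_m(1)\to0$ and hence $V_m\to0$.

The response to martingale differences is in general not a martingale. We bound it by bisection, in the spirit of \cite{Moricz}.

\begin{lemma}\label{le:mart}
Fix a cluster with arbitrary stochastic matrices. Let the vectors $\mu^l(t)\in\R^{n_i}$ be $\F_{t+1}$-measurable, with $\E_t\mu^l(t)=0$ and $\|\mu^l(t)\|\le K\beta_t$. Under Assumption~\ref{as:par}(b), $\Rs[\mu]$ almost surely vanishes on windows.
\end{lemma}

\begin{proof}
Put $\eps_m=\phi_m(\lambda_m)$. The times $t\in I_m$ with $\lambda_m\beta_t\ge1$ contribute at most $K\eps_m$ to any response, so we may set $\mu=0$ at these times. Give them weight zero, and give every other time the weight $\beta_t^2$. The weight of $I_m$ is then at most $\eps_m/\lambda_m$.

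For an interval $A=\{s,\dots,t-1\}\subseteq I_m$ of weight $V(A)$, let $Z(A)$ be the largest absolute value of a coordinate of the vectors $\Rs^j[\mu](t,s)$. By \eqref{eq:cocycle}, $Z$ is subadditive over adjacent intervals. For fixed $A$, the Azuma--Hoeffding inequality gives
\[
\Pr\{Z(A)>a\}\le2n_i^2\exp\big(-a^2/(2K^2V(A))\big).
\]

Split $I_m$ into a left interval, one middle point, and a right interval, so that each of the two intervals has at most half of the weight. Repeat this inside both intervals until nothing is left. At depth $k\ge0$ there are at most $2^k$ intervals and $2^k$ middle points of these intervals. Each of these pieces has weight at most $2^{-k}\eps_m/\lambda_m$. For $\lambda_m\ge1$, the probability that, for some $k$, a piece of depth $k$ has $Z>K\sqrt{2\eps_m}\,2^{-k/4}$ is at most
\[
\sum_{k\ge0}2^{k+2}n_i^2\exp(-\lambda_m2^{k/2})=O(e^{-\lambda_m}).
\]
By the Borel--Cantelli lemma, this happens for only finitely many $m$.

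Every initial segment of $I_m$ is a disjoint union of at most two pieces of each depth. For all large $m$ it therefore has $Z=O(\sqrt{\eps_m})$. Solving \eqref{eq:cocycle} for its last term extends this bound to all subintervals of $I_m$. The steps of a window lie in at most two blocks $I_m$, which completes the proof.
\end{proof}

\begin{theorem}\label{th:zo}
Consider the procedure \eqref{eq:alg} with the estimations \eqref{eq:est}, for given cluster sizes, radii $r_i$, and stochastic matrices.
\begin{enumerate}
\item If Assumptions~\ref{as:net} and~\ref{as:par} hold, it converges almost surely in every game satisfying Assumptions~\ref{as:basic} and~\ref{as:game}.
\item If it converges almost surely in every game with quadratic local costs and a strongly monotone mapping, then Assumptions~\ref{as:net}(b) and~\ref{as:par} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Write $\alpha_te_i^j(t)=\mu_i^j(t)+\alpha_tb_i^j(t)$, where
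\[
\mu_i^j(t)=\alpha_t\big(d_i^j(t)-\E_td_i^j(t)\big),\qquad b_i^j(t)=\E_td_i^j(t)-g_i^j(t).
\]
The costs are bounded, so Lemma~\ref{le:mart} applies to $\mu$.

Condition on $\F_t$ and on the queries of the other clusters. By the divergence theorem, the mean of $d_i^j(t)$ is the average of $\nabla_iJ_i^j(\cdot,\hat{\tilde x}_{-i}(t))$ over the ball on whose boundary the query is drawn \cite{Flaxman}. All arguments in this average are within $O(\sigma_t)$ of $(x_i^{(j)}(t),\tilde x_{-i}(t))$. By uniform continuity, for each $\eps>0$ there is $C_\eps$ with $\|b_i^j(t)\|\le\eps+C_\eps\sigma_t$. Assumption~\ref{as:par}(a) now shows that $\Rs[\alpha b]$ vanishes on windows.

Thus Assumption~\ref{as:par} implies Assumption~\ref{as:err} almost surely, whatever the matrices are. Theorem~\ref{th:main} completes this part.

2) Take $\Om_i=[-r_i,r_i]^{n_i}$ and $p_i=0$, and fix a cluster. We use three games.

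\emph{Assumption~\ref{as:par}(b).} Let $J_i^l=1+\frac12\|x_i\|^2$. With $y^l=(1-\sigma_k/r)x^{(l)}(k)$, we have
\[
\alpha_kd^l(k)=n_i\beta_kA^l(k)z^l(k)+n_i\alpha_k\big(y^l,z^l(k)\big)z^l(k),\qquad A^l(k)=1+\tfrac12\|y^l\|^2+\tfrac12\sigma_k^2.
\]
The numbers $A^l(k)$ are $\F_k$-measurable and lie in a fixed interval $[1,K]$. Here $g_*=0$ and $x^{(l)}(k)\to0$, so \eqref{eq:star} shows that $\Rs[\beta Az]$ almost surely vanishes on windows. For $I_m=\{s,\dots,t-1\}$, put
\[
S_m=\sum_{k\in I_m}\beta_kY_k,\qquad Y_k=\sum_l\Phi_{1l}(t,k+1)A^l(k)\big(z^l(k),\mathbf e_1\big).
\]
A late block consists of the steps of at most two windows, so $S_m\to0$ almost surely. Given $\F_k$, the variable $Y_k$ is symmetric, with $|Y_k|\le K$ and
\[
\E_kY_k^2\ge\frac1{n_i}\sum_l\Phi_{1l}(t,k+1)^2\ge\frac1{n_i^2}.
\]
Hence $\E S_m^2\ge V_m/n_i^2$, while $\E S_m^4=O(V_m^2)$ by the Azuma--Hoeffding inequality. By the Paley--Zygmund inequality, $\Pr\{S_m^2\ge V_m/(2n_i^2)\}$ is bounded away from zero. Therefore $V_m\to0$.

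Fix $\eps>0$ and let $\lambda_m(\eps)=\sup\{\lambda:\phi_m(\lambda)\le\eps\}$. Then $\lambda_m(\eps)\ge\eps/V_m\to\infty$. Suppose that $\lambda=\lambda_m(\eps)$ is finite, so that $\phi_m(\lambda)=\eps$. Symmetry and the convexity of $y\mapsto\cosh\sqrt y$ give
\[
\cosh(a/n_i)\le\E_ke^{aY_k}\le\cosh(Ka)\qquad(a>0).
\]
Moreover, $\log\cosh a$ is within constant factors of $\min\{a,a^2\}$. Successive conditioning thus gives constants $c_1,c_2>0$, depending only on $n_i$ and $K$, such that
\[
\E_se^{\lambda S_m}\ge e^{c_1\lambda\eps},\qquad\E_se^{2\lambda S_m}\le e^{c_2\lambda\eps}.
\]
Apply the Paley--Zygmund inequality to $e^{\lambda S_m}$. For $m$ so large that $(\log2)/\lambda\le c_1\eps/2$, it gives
\[
\Pr\{S_m\ge c_1\eps/2\mid\F_s\}\ge\tfrac14e^{-c_2\eps\lambda_m(\eps)}.
\]
This bound is trivially true if $\lambda_m(\eps)=\infty$. Since $S_m\to0$, the conditional Borel--Cantelli lemma yields $\sum_me^{-\lambda_m(\eps)}<\infty$ for $\eps\le1/c_2$, and then for all $\eps>0$ by monotonicity.

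Choose $m_1<m_2<\cdots$ with $\sum_{m\ge m_k}e^{-\lambda_m(1/k)}\le2^{-k}$. The numbers $\lambda_m=\min\{m,\lambda_m(1/k)\}$ for $m_k\le m<m_{k+1}$ satisfy Assumption~\ref{as:par}(b).

\emph{Assumption~\ref{as:par}(a).} Let $J_i^l=\frac12\|x_i-\frac{r_i}2\mathbf e_1\|^2$. Again $g_*=0$, and now $b^l(k)=-\sigma_kx^{(l)}(k)/r$. By \eqref{eq:star} and Lemma~\ref{le:mart}, $\Rs[\alpha b]$ vanishes on windows. Eventually the first coordinate of every $b^l(k)$ is at most $-\sigma_k/4$. The matrices are stochastic, so $\sum_{k\in I_m}\alpha_k\sigma_k\to0$.

\emph{Assumption~\ref{as:net}(b).} Take the costs \eqref{eq:het}. Assumption~\ref{as:par} is now established, so $\Rs[\alpha e]$ vanishes on windows by the proof of part 1). Then \eqref{eq:star} is exactly fairness.
\end{proof}

\begin{remark}
In \cite{TZA}, the estimations \eqref{eq:est} are linked to the convergence theorem by the bound $\E_t\|e_i^j(t)\|=O(\sigma_t)$. In general that bound holds only for $\|\E_te_i^j(t)\|$, because $\|d_i^j(t)\|=n_i|J_i^j|/\sigma_t$. Theorem~\ref{th:zo} does not use it, and it confirms the conclusion drawn there.
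\end{remark}

\begin{remark}
The oracle must not see the directions before it selects the representatives. Take two clusters of two agents on the cubes above, with $J_1^l=\frac12\|x_1\|^2+x_2^1$ and $J_2^l=\frac12\|x_2\|^2$. For agent $j$ of cluster $1$, let the oracle select the query of cluster $2$ with the larger first coordinate if $(z_1^j,\mathbf e_1)>0$, and the other query otherwise. This adds at least $\E|Z|\cdot\E|Z-Z'|>0$ to the first coordinate of $b_1^j(t)$, where $Z$ and $Z'$ are the first coordinates of two independent directions. Under Assumption~\ref{as:par}, Lemma~\ref{le:mart} then shows that \eqref{eq:star} fails. So convergence has probability zero.
\end{remark}

\section{Admissible Networks and Parameters}\label{sec:ex}

In this section the matrices are doubly stochastic, and their diagonal entries are at least some $\gamma>0$. Metropolis weights on any sequence of undirected graphs are of this kind. For a non-empty proper subset $S$ of a cluster, the \emph{flow} across $S$ is $f_S(k)=\sum_{j\in S,\,l\notin S}w_{jl}(k)$. The following statement is a version, on the time scale $\tau$, of the infinite flow criterion of \cite{TN}.

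\begin{proposition}\label{pr:flow}
For such matrices, mixing and fairness are each equivalent to
\begin{equation}\label{eq:flow}
\lim_{s\to\infty}\ \min_{t:\,\tau_t-\tau_s\ge h}\ \sum_{k=s}^{t-1}f_S(k)=\infty\qquad\text{for all $S$ and all $h>0$.}
\end{equation}
\end{proposition}

\begin{proof}
Let $N=n_i\ge2$.

\emph{Condition \eqref{eq:flow} implies mixing.} Consider $v(k+1)=W(k)v(k)$ on a time interval during which every set has total flow at least $1$. Let the initial vector have zero sum and $\max_lv_l-\min_lv_l=1$. Then $\|v\|^2\le N$, and some $S$ has a gap $\min_Sv-\max_{S^c}v\ge1/N$.

Since $f_{S^c}=f_S$, step $k$ reduces this gap by at most $2f_S(k)$. The gap is therefore at least $1/(2N)$ at the start of every step up to the one in which the accumulated flow first exceeds $1/(4N)$. In each of these steps,
\[
\|v\|^2-\|Wv\|^2=\sum_j\sum_{l<l'}w_{jl}w_{jl'}(v_l-v_{l'})^2\ge\frac{\gamma f_S}{4N^2}.
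\]
The norm never increases, so $\|v\|^2$ shrinks over the interval by at least the factor $1-\gamma/(16N^4)$. By \eqref{eq:flow}, a late interval with $\tau_t-\tau_s\ge h$ contains arbitrarily many disjoint intervals of this kind. This proves mixing.

\emph{Mixing implies fairness.} The columns of $\Phi$ sum to one. Hence $\Phi(t,k+1)-\frac1N\one\one^T=o(1)$ whenever $\tau_t-\tau_{k+1}\ge h$. The remaining step sizes sum to at most $h+o(1)$, and $h$ is arbitrary.

\emph{Fairness implies \eqref{eq:flow}.} Suppose that \eqref{eq:flow} fails for $S$. By subdivision, there are $h'>0$ and arbitrarily late windows with $\tau_t-\tau_s\ge h'$ and total flow at most $1/(2N)$ across $S$. On such a window, $\sum_{l\notin S}\Phi_{jl}(t,k+1)\le1/(2N)$ for $j\in S$. The corresponding sum for $\frac1N\one\one^T$ is at least $1/N$, so fairness fails.
\end{proof}

Call the matrices and parameters \emph{admissible} if \eqref{eq:alg} with \eqref{eq:est} converges almost surely in every strictly monotone game with Lipschitz local gradients. Theorem~\ref{th:zo} and Proposition~\ref{pr:flow} settle the question for this class, which is the one studied in \cite{TZA}.

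\begin{corollary}\label{co:iff}
The matrices and parameters are admissible if and only if Assumption~\ref{as:par} holds and every cluster satisfies \eqref{eq:flow}.
\end{corollary}

\begin{corollary}\label{co:ex}
Let every cluster have at least two agents.
\begin{enumerate}
\item Let $\alpha_t=\alpha_0t^{-a}$ and $\sigma_t=\sigma_0t^{-b}$, where $0<a\le1$ and $b\ge0$. Let $0\le c<1$. Suppose that each cluster uses a fixed irreducible matrix at the times $\lceil k^{1/(1-c)}\rceil$, $k\ge1$, and the identity otherwise. This choice is admissible if and only if $0<2b<a$ and $c<a$.
\item With fixed irreducible matrices, $\alpha_t=1/t$, and $\sigma_t^2=(\log\log t)^\delta/t$ for large $t$, where $\delta>0$, the choice is admissible if and only if $\delta>1$.
\item For given matrices, admissible parameters exist if and only if $\sum_kf_S(k)=\infty$ for every $S$ in every cluster.
\end{enumerate}
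\end{corollary}

\begin{proof}
1) Assumption~\ref{as:par}(a) means $b>0$. If $0<2b<a$, then \eqref{eq:simple} holds. If $2b\ge a$, then $V_m\not\to0$. The shortest interval starting at $s$ with $\tau_t-\tau_s\ge h$ contains $\Theta(s^{a-c})+O(1)$ communication rounds. So \eqref{eq:flow} means $c<a$.

2) For $\delta>1$, use \eqref{eq:simple}. In general $V_m=\Theta((\log m)^{-\delta})$, and for large $m$ we have $\phi_m(\lambda)=\lambda V_m$ whenever $\lambda\le m$. If $\delta\le1$, then $\phi_m(\lambda_m)\to0$ forces $\lambda_m=o(\log m)$, and $\sum_me^{-\lambda_m}$ diverges.

3) Necessity follows from \eqref{eq:flow}. Conversely, choose $1=T_1<T_2<\cdots$ such that every set has flow at least $1$ during $[T_k,T_{k+1})$. On this interval put $\alpha_t=1/(k(T_{k+1}-T_k))$ and $\sigma_t=k^{-1/3}\min_ir_i$. Then $\tau_t=\log k+O(1)$, and both \eqref{eq:flow} and \eqref{eq:simple} hold.
\end{proof}

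For comparison, \cite{TZA} requires $a+b>1$ and $a-b>1/2$, hence $a>3/4$, together with $c=0$. By part 3), the number of communication rounds may grow arbitrarily slowly.

\begin{corollary}\label{co:noise}
Take an admissible choice from Corollary~\ref{co:ex}, part 1), and let $\kappa=1/(a-b)$. Add to each cost value in \eqref{eq:est} an independent copy of a random variable $\omega$, independent of the directions. The procedure converges almost surely in every game satisfying Assumptions~\ref{as:basic} and~\ref{as:game} if and only if $\E|\omega|^\kappa<\infty$.
\end{corollary}

\begin{proof}
Here $\beta_t$ is proportional to $t^{-1/\kappa}$. For the costs $\frac12\|x_i\|^2$, property \eqref{eq:star} on windows of one step gives $\beta_t\omega_i^j(t)\to0$ almost surely. By the Borel--Cantelli lemmas, this is equivalent to $\E|\omega|^\kappa<\infty$.

Conversely, let the moment be finite and condition on the whole noise sequence. The directions have zero mean, so $b_i^j(t)$ is unchanged. Also $\|\mu_i^j(t)\|\le K\beta_t'$, where $\beta_t'=\beta_tU_t$ and $U_t=1+\max_{i,j}|\omega_i^j(t)|$. It suffices to show that $\beta'$ almost surely satisfies Assumption~\ref{as:par}(b). Note that $\beta_t'\to0$ almost surely.

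If $\kappa<2$, then $\sum_t\E\min\{1,(\beta_t')^2\}=O(\E U_1^\kappa)$. Hence $\sum_t(\beta_t')^2<\infty$ almost surely, which is enough.

If $\kappa\ge2$, then $a<1$. The block $I_m$ consists of $O(T^a)$ times of order $T=m^{1/(1-a)}$. Fix $\eta>0$ with $\kappa\eta<1-a$ and $2\eta\le a-2b$, and call $t\in I_m$ large if $\beta_t'>T^{-\eta}$. By Markov's inequality and independence, $I_m$ has at least $k$ large times with probability $O(T^{k(a-1+\kappa\eta)})$. This is summable in $m$ for some fixed $k$. So the sum of $\beta_t'$ over the large times tends to zero almost surely.

Let $H_m$ be the sum of $T^{2\eta}(\beta_t')^2$ over the other times in $I_m$. It is a sum of independent variables in $[0,1]$, with mean $O(T^{2\eta+2b-a})=O(1)$. Hence $\E e^{H_m}=O(1)$, and almost surely $H_m\le2\log m$ for all large $m$. The choice $\lambda_m=2\log m$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

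Gradient play in an $n$-cluster game converges when the equilibrium is stable for the continuous-time dynamics, the networks are mixing and fair on the time scale of the step sizes, and their response to the errors vanishes on that scale. Each condition is necessary in the sense of Theorem~\ref{th:nec}. For one-point estimations this gives explicit thresholds for the parameters, the frequency of communication, and the moments of the noise.

The results are asymptotic and give no rates. For general stochastic matrices, our proof that mixing is necessary uses local gradients that are not Lipschitz. The exact network condition for Lipschitz games remains open outside the class of matrices in Section~\ref{sec:ex}.

\section*{Appendix}

We use the following textbook facts, for an increasing sequence of $\sigma$-algebras $\F_t$.
\begin{enumerate}
\item \emph{Azuma--Hoeffding inequality.} If $Y_t$ are finitely many martingale differences with $|Y_t|\le c_t$, then $\Pr\{|\sum_tY_t|>a\}\le2\exp(-a^2/(2\sum_tc_t^2))$ for $a>0$.
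\item \emph{Paley--Zygmund inequality.} If $Y\ge0$ and $0<\E Y^2<\infty$, then $\Pr\{Y\ge\frac12\E Y\}\ge(\E Y)^2/(4\E Y^2)$.
\item \emph{Conditional Borel--Cantelli lemmas.} If $Y_t\ge0$ and $\sum_t\E\{Y_t\mid\F_t\}<\infty$ almost surely, then $\sum_tY_t<\infty$ almost surely. If $A_t\in\F_{t+1}$ and $\sum_t\Pr\{A_t\mid\F_t\}=\infty$ almost surely, then almost surely infinitely many $A_t$ occur.
\end{enumerate}

\end{document}
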